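# Corrections in Place of Exploration in Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

An autocompletion system sees what the user meant to type whenever its suggestion is rejected, and it can solicit this information by suggesting nothing. We ask whether such corrections can replace exploration of the action set, even though they carry no reward and need not be aligned with it. They can. With $N$ policies and $T$ rounds, a simple algorithm has regret $3\sqrt{CT\ln N}$ against every policy whose action probabilities are at most $C$ times the user's unknown typing probabilities. The number of actions may be infinite. For large policy classes, we then determine the minimax regret up to universal constants for every budget of solicited corrections. Without solicitation, users who volunteer a correction after every unrewarded suggestion reduce the regret from linear to order $T^{2/3}$, and no further. Thus linearly many volunteered corrections can be worth less than order $\sqrt T$ solicited ones.

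## 1 Introduction

A system that completes sentences has an enormous number $K$ of actions, so the contextual bandit (CB) regret bound $\sqrt{KT\ln N}$ says little about it. Its users, however, consider only a small part of the action set, and they exhibit a member of that part whenever they type over a suggestion. Agarwal, Gentile and Marinov (2023) formalized this interaction as *CB with User-triggered Supervision* (CBUS). A rejected suggestion reveals the user's own action, and a *revealing action*, such as withholding the suggestion, always does so.

Their algorithms treat a correction as evidence about reward. They blend the reward with a surrogate loss, which reduces the dependence on $K$ when the two are aligned. A correction also shows which actions are worth trying. This suggests a different question:

> *Can corrections do the learner's exploration, with no alignment between what users type and what earns reward? If so, must the learner solicit them, or are the volunteered ones enough?*

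Existing results do not answer this. Under bandit feedback, a large policy class forces regret $\tilde\Omega(\sqrt{KT})$ even when only one action is acceptable (Erez et al., 2024). The agnostic bound of Pour, Mansouri and Ben-David (2026) for several acceptable answers also grows as $\sqrt K$, although their learner sees one answer in every round. Smoothed regret removes $K$ (Krishnamurthy et al., 2020; Zhu and Mineiro, 2022), but it needs a base measure that is available before acting. A correction arrives after the action, has no reward attached, and concerns a context that may never recur. Appendix A discusses further work.

**Our Contributions.** We compete with the policies that the user's behavior *covers* within a factor $C$. Write $L=\ln N$.

1. *Regret independent of the action set.* A Soft-Bayes update on accepted suggestions and solicited corrections has regret $3\sqrt{CTL}$ and solicits $\sqrt{CTL}$ times. Contexts, rewards and typing distributions may be adversarial.
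2. *Using volunteered corrections.* If users correct every unrewarded suggestion, a second algorithm has regret $O((CL)^{1/3}T^{2/3})$ without soliciting at all.
3. *Matching lower bounds.* Both algorithms extend to every solicitation budget. For large policy classes, each is optimal up to universal constants whenever its bound improves on $\sqrt{KTL}$.
4. *Consequences for CBUS.* Coverage of the optimal policy removes $K$ from the guarantees for the constrained CBUS problem.

## 2 The Model and a Lower Bound

### 2.1 Users and coverage

The action set is $[K]$, with $K\le\infty$, and $a_0\notin[K]$ is the revealing action. The class $\Pi$ contains $N\ge2$ policies, each mapping contexts to distributions on $[K]$. Within round $t$ we write $\pi(a)$ for $\pi(a\mid x_t)$.

In round $t$, the environment chooses a context $x_t$ and a hidden *user*, possibly depending on the past. The user's own action $\bar a_t$ is drawn from a *typing distribution* $\mu_t$ on $[K]$, independently of the learner's choice. The learner sees $x_t$ and plays $a_t$. There are two outcomes.

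1. The user accepts, and the learner observes a reward $g_t\in[0,1]$.
2. The user rejects, $g_t=0$, and the learner observes the correction $\bar a_t$.

Acceptance and reward may be correlated with $\bar a_t$. Let $r_t(a)$ be this user's mean reward for action $a$. The action $a_0$ is always rejected. A correction is *solicited* if $a_t=a_0$ and *volunteered* otherwise. The learner has no model of $r_t$ or $\mu_t$.

**Definition 1 (Coverage).** For $C\ge1$, set
$$v_t(\pi,a)=\min\{\pi(a)r_t(a),\,C\mu_t(a)\},\qquad v_t(\pi)=\sum_a v_t(\pi,a),$$
$$\mathrm{Reg}_C=\max_{\pi\in\Pi}\ \mathbb E\sum_{t=1}^T\big(v_t(\pi)-g_t\big).$$
A policy is *$C$-covered* if $\pi(a)r_t(a)\le C\mu_t(a)$ for all $t$ and $a$.

Thus $\mathrm{Reg}_C$ bounds the ordinary regret against every covered policy. Any other policy is credited with the covered part of its reward. Nothing is assumed about the class as a whole.

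**Example 1 (Several acceptable words).** Suppose each user accepts at most $C$ words and types one of them uniformly at random. Then every policy is $C$-covered, whatever rewards the words carry. This does not imply alignment. If rare, long words save the most time, the most accurate policy can earn the least reward.

**Example 2 (Free text).** For long completions, no single action has appreciable probability. A randomized policy with $\pi(a)\le C\mu_t(a)$ is nevertheless covered, for arbitrary rewards. The best of $C$ independent completions by the user has such a distribution.

General users may accept a poor suggestion without comment. We also study users who never do.

**Assumption 1 (Responsive users).** Each user has a set $A_t\subseteq[K]$, accepts the actions in $A_t$ with reward 1, and rejects all others.

Here $A_t$ is part of the user, so $r_t=\mathbf 1_{A_t}$, and $\mu_t$ is the typing distribution given $A_t$.

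### 2.2 Solicitation budgets and minimax rates

A learner has *budget* $m$ if it plays $a_0$ at most $m$ times in expectation in every environment under consideration. We assume $CL\le T$ throughout. Define $M=\sqrt{CTL}$ and the effective budget
$$B=\begin{cases}\max\{CL,\ m\ln(eM/m)\}&\text{if }m\le M,\\ M&\text{if }m\ge M,\end{cases}$$
with $B=CL$ at $m=0$. The rates for general and for responsive users are
$$R_{\rm gen}=M\cdot\frac MB,\qquad R_{\rm resp}=M\cdot\Big(\frac MB\Big)^{1/3}.$$
Since $CL\le B\le M$, we have $M\le R_{\rm resp}\le R_{\rm gen}\le T$. Also $B\ge m$ when $m\le M$.

**Theorem 1 (Lower bound).** There are universal constants $c,T_0>0$ with the following property. Let $T\ge T_0$, $N\ge T^3$, $3\le C\le K$ and $m\ge0$. For some class of $N$ deterministic policies, every learner with budget $m$ has an i.i.d. instance on which
$$\mathrm{Reg}_C\ge c\min\{\sqrt{KTL},\,R_{\rm gen}\}.$$
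Under Assumption 1, the same holds with $R_{\rm resp}$ in place of $R_{\rm gen}$. In these instances the optimal policy is $C$-covered, and every user types an action of maximal reward.

The proof is in Appendix B. Exp4 (Auer et al., 2002) attains $O(\sqrt{KTL})$ with budget zero, and Theorems 2 and 4 attain the other terms. Both lower bounds are therefore the minimax regret up to universal constants. For $K=\infty$, the endpoints are as follows.

| Budget | General users | Responsive users |
|---|---|---|
| $m=0$ | $T$ | $(CL)^{1/3}T^{2/3}$ |
| $m\ge\sqrt{CTL}$ | $\sqrt{CTL}$ | $\sqrt{CTL}$ |

Some lower bound on $N$ is necessary, because treating policies as arms gives regret $O(\sqrt{NTL})$.

## 3 An Optimal Algorithm for General Users

### 3.1 Soft-Bayes with solicited corrections

Our two main algorithms start from the uniform distribution $Q_1$ on $\Pi$ and update it by $Q_{t+1}(\pi)\propto Q_t(\pi)U_t(\pi)$. Let $p_t(a)=\sum_\pi Q_t(\pi)\pi(a)$, and read $0/0$ as $0$.

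> **Algorithm 1.** Parameters: $\eta,\beta>0$ and $\rho\in[0,1]$. In round $t$:
>
> 1. With probability $\rho$, play $a_0$ and set $U_t(\pi)=1+\beta\,\pi(\bar a_t)/p_t(\bar a_t)$.
> 2. Otherwise, play $a_t\sim p_t$ and set $U_t(\pi)=1+\eta\,g_t\,\pi(a_t)/p_t(a_t)$.

Each step is the Soft-Bayes update of Orseau, Lattimore and Legg (2017), which was designed for prediction under log loss. When $\beta=\eta$, the vector $(U_t-1)/\eta$ is a stochastic gradient of
$$(1-\rho)\langle p_t,r_t\rangle+\rho\,\mathbb E\ln p_t(\bar a_t).$$
The algorithm therefore blends reward and supervision, as Agarwal et al. (2023) do. Here the supervised term is logarithmic and has vanishing weight.

To see its effect, let $u=p_t(a)/\pi(a)$. Each unit of reward that $\pi$ earns from action $a$ raises its expected log weight by about $u\ln(1+\eta/u)$. This falls short of the desired $\eta$ when the learner seldom plays $a$. If $a$ is covered and $\rho=C\eta$, corrections contribute a further $\eta\ln(1+\eta/u)$. The shortfall disappears, because $(u+\eta)\ln(1+\eta/u)\ge\eta$ for every $u>0$.

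### 3.2 Regret guarantees

Proofs for this section are in Appendix C.

**Theorem 2.** If $C\eta\le\rho\ln(1+2\beta/\eta)$, then Algorithm 1 satisfies
$$\mathrm{Reg}_C\le \frac L\eta+\rho T\Big(1+\frac\beta\eta\Big).$$
The choice $\rho=M/T$, $\eta=\beta=\rho/C$ has budget $M$ and gives $\mathrm{Reg}_C\le3\sqrt{CTL}$. For every $m\ge0$, some choice has budget $m$ and gives $\mathrm{Reg}_C\le4R_{\rm gen}$.

The bound $3\sqrt{CTL}$ has the order that Exp4 would achieve if it were handed a list of $C$ relevant actions before every round.

**Unknown coverage.** The budget alone is enough to tune a variant of the algorithm.

**Theorem 3.** Let $T\ge2$ and $0<m\le T$. One algorithm with budget $m$ satisfies, simultaneously for all $C\in[1,T]$,
$$\mathrm{Reg}_C\le3m+\frac{2CT\ln(N\lceil\log_2T\rceil)}{m}.$$

For $m\le M$ and $N\ge\log_2T$, this bound, capped at $T$, exceeds $R_{\rm gen}$ by a factor $O(\ln(eM/m))$.

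**The fidelity constraint.** In the constrained CBUS problem, the data are i.i.d. and the policies are deterministic. We may then take $r_t$ and $\mu_t$ to be the mean reward and the law of $\bar a_t$ given $x_t$. For a known surrogate loss $\Delta\in[0,1]$, let $\bar\Delta(\pi)=\mathbb E\,\Delta(\pi(x),\bar a;x)$. The comparator $\pi^*$ maximizes reward subject to $\bar\Delta(\pi)\le\min_\Pi\bar\Delta+\epsilon$. Define the violation as the sum over rounds of the positive excess in this constraint, charging one for each play of $a_0$.

**Corollary 1.** Suppose $\pi^*$ is $C$-covered. For every $n\in[T]$, some learner has expected reward regret at most $n+3M+1$ and expected violation at most $n+M+1+T\sqrt{8\ln(2NT)/n}$.

Both quantities are $O(T^{2/3}\ln^{1/3}(NT)+\sqrt{CTL})$ for a suitable $n$. The bound in Theorem 2 of Agarwal et al. (2023) is at least of order $K^{1/3}T^{2/3}$, even for perfectly aligned signals.

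**Suboptimality-triggered supervision.** Their Assumption 3 says that an accepted action satisfies $\Delta(a,\bar a_t;x_t)\le\nu$. Suppose each such ball contains between 1 and $s$ actions, and replace each solicited correction by a uniform draw from its ball. The new typing distribution gives action $a$ probability at least $\mathbb P(\Delta(a,\bar a_t;x_t)\le\nu)/s\ge r_t(a)/s$. Every policy is then $s$-covered. That assumption and a revealing action therefore give ordinary regret $3\sqrt{sTL}$, with no alignment condition.

## 4 Improving Regret with Responsive Users

Algorithm 1 ignores volunteered corrections. Their frequency depends on the learner's rejection probability, which is unknown and changes with the user. The next algorithm uses them without estimating this probability.

### 4.1 Pooling rare recommendations

Fix a round and drop its index. For a threshold $\theta>0$, define the *rare* recommendations by
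$$S_\pi=\{a:p(a)<\theta\pi(a)\},\qquad S=\{(\pi,a):a\in S_\pi\}.$$
When a rare recommendation is accepted, we credit every policy for all of its rare recommendations. When one is rejected, we give credit $C$ to each policy with $\bar a\in S_\pi$. The expected credit is a convex combination of $\pi(S_\pi)$ and $C\mu(S_\pi)$. Both dominate the covered reward on $S_\pi$, so the unknown mixing weight does not matter.

Let $P(\pi,a)=Q(\pi)\pi(a)$, and read $P(\cdot\mid S)$ as $P$ if $S$ is empty.

> **Algorithm 2.** Parameters: $\eta,\theta>0$ and $\beta,\rho\ge0$, with $\rho\le1/4$ and $\gamma:=C\eta\le1/4$. In each round:
>
> 1. Let $q=(1-\rho-\gamma)P+\gamma P(\cdot\mid S)$ and $q(a)=\sum_\pi q(\pi,a)$.
> 2. Play $a_0$ with probability $\rho$. Otherwise draw a pair from $q/(1-\rho)$ and play its action $a$. Initialize $U'=U''=1$.
> 3. If $a_0$ was played, set $U'(\pi)=1+\beta\pi(\bar a)/p(\bar a)$.
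> 4. If $a$ was accepted, set $U'(\pi)=1+\eta\,\pi(a)\mathbf 1[a\notin S_\pi]/q(a)$.
> 5. If the pair lies in $S$ and $a$ was accepted, set $U''(\pi)=\exp\big(\eta\,\pi(S_\pi)/q(S)\big)$.
> 6. If the pair lies in $S$ and $a$ was rejected, set $U''(\pi)=\exp\big(C\eta\,\mathbf 1[\bar a\in S_\pi]/q(S)\big)$.
> 7. Update all policies with $U=(U'+U'')/2$.

### 4.2 Regret guarantee

**Theorem 4.** Under Assumption 1, for every $m\ge0$, some choice of parameters gives Algorithm 2 budget $m$ and
$$\mathrm{Reg}_C\le13R_{\rm resp}.$$
In particular, regret $13(CL)^{1/3}T^{2/3}$ is attainable without a revealing action.

The proof is in Appendix D.

**Why volunteered corrections stop at $T^{2/3}$.** In the responsive instances of Theorem 1, every learner receives a correction in more than a fifth of the rounds on average. However, half of the users accept anything. What they would have typed points to the best policy, and their acceptances only add noise. The remaining users type uniformly at random in aggregate. Solicitation helps because it reaches the first group.

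## 5 Discussion

Corrections can replace the number of actions by a coverage factor, with no alignment between supervision and reward. A budget below $\sqrt{CTL}$ multiplies the regret by $M/B$. Responsive users reduce this factor to its cube root.

Three limitations remain. The algorithms take time at least linear in $N$, and we do not know whether an optimization oracle suffices for the same rates. Algorithm 2 needs to know $C$. The lower bound does not address $C<3$ or small policy classes.

## A Related work

**Supervision in bandits.** The alignment condition in CBUS comes from Zhang et al. (2019). Joshi et al. (2025) learn from demonstrations given a class containing the true reward, and Tiapkin et al. (2023) use a nearly optimal demonstrator. We assume neither. In label-efficient prediction (Cesa-Bianchi et al., 2005), a query reveals the losses of all experts, whereas ours reveals no reward. The labels of Pour et al. (2026) are adversarial and their benchmark has no coverage restriction, so our bounds do not subsume theirs.

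**Coverage.** The condition $\pi\le C\mu$ is a per-context form of single-policy concentrability in offline reinforcement learning (Rashidinejad et al., 2021), where the logged actions come with rewards. It is also the smoothness condition of Krishnamurthy et al. (2020) and Zhu and Mineiro (2022). For a finite policy class, Theorem 2 attains the smoothed rate when the base measure is unknown, changes adversarially, and can be sampled only by giving up the round. Unknown base measures on contexts are a separate problem (Blanchard, 2024).

**Techniques.** Soft-Bayes is an instance of Prod (Cesa-Bianchi et al., 2007), which Zimmert and Marinov (2024) study under bandit feedback. Theorem 3 uses the multiple learning rates of Gaillard et al. (2014) and Orseau et al. (2017). Adding a log-likelihood term to a reward objective is common in practice (Ouyang et al., 2022). A logarithmic term with uniform weights drives exploration in Agarwal et al. (2014).

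Our lower bound makes exploration costly through a default action, in the spirit of Erez et al. (2024). Its last step is a soft-covering argument (Wyner, 1975; Cuff, 2016). The tight lower bound for bandits with expert advice, without corrections, is due to Chase et al. (2025).

## B Proofs from Section 2

We prove both parts of Theorem 1 together. The construction has a *responsive* version and a *silent* version. The silent version is needed only for general users with $m<M$, since the two rates coincide for $m\ge M$.

Let $R$ be the minimum in the claimed bound, so that $M\le R\le M^2/B\le T$. Set
$$k=\Big\lfloor\frac{R^2}{TL}\Big\rfloor,\qquad \sigma=\frac{CL}{200B},\qquad \delta=\frac{RB}{18M^2},\qquad h=\frac{\mathbf 1[m<M]}{C}.$$
Then $3\le k\le\min\{K,T\}$, $\sigma\le1/200$ and $\delta\le1/18$. Moreover,
$$k-1\ge\frac{R^2}{2TL},\qquad \sigma\delta T=\frac R{3600},\qquad \sigma T\ge\frac{\sqrt T}{200}.\tag{1}$$
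If $h=0$, then $R=M$ and $k\le C$.

### B.1 The instances

**Users.** A user with *target* $b\in[k]$ is generated as follows. Draw $y$ uniformly from $[k]$. Independently draw $z$, which equals $a\in[k]$ with probability
$$f_b(a)=\frac1{2k}+\delta\,\mathbf 1[a=1]+2\delta\,\mathbf 1[a=b\ne1]$$
and is absent with the remaining probability. An independent fair coin makes the user *lenient*, with $A=[K]$, or *strict*, with $A=\{y,z\}$. The reward of $a$ is $\mathbf 1[a\in A]$. Finally, toss an independent coin with heads probability $h$.

- In the responsive version, the user rejects exactly the actions outside $A$. The user types $b$ if lenient and the coin shows heads, and types $y$ otherwise.
- In the silent version, the user rejects only $a_0$. The user types $b$ if $b\in A$ and the coin shows heads, and types $y$ otherwise.

Formally, the user is the pair $(b,A)$, and $\mu$ is the conditional law of the typed action given this pair. The typed action always lies in $A$.

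**Coverage.** We claim that $\mu(b)\ge1/C$ whenever $b\in A$. In the silent version, $\mu(b)\ge h=1/C$. A lenient responsive user has $\mu(b)\ge\max\{h,1/k\}\ge1/C$.

A strict responsive user with $A=\{b\}$ has $\mu(b)=1$. If instead $A=\{a,b\}$ with $a\ne b$, then
$$\mu(b)=\frac{f_b(a)}{f_b(a)+f_b(b)}\ge\frac1{2+6k\delta}.$$
In the responsive version $R^3\le M^4/B$, so $k\delta\le CR^3B/(18M^4)\le C/18$. The claim follows from $2+C/3\le C$.

**Contexts and policies.** Let $\lambda$ give mass $1-\sigma$ to action 1 and mass $\sigma/(k-1)$ to each of $2,\dots,k$. Contexts $x\in[k]^N$ have independent coordinates with law $\lambda$, and $\pi_j(x)=x_j$. In instance $j\in[N]$, with law $\mathbb P_j$, the target in round $t$ is $b_t=x_{t,j}$. Hence $\pi_j$ is covered.

Given target $b$, an action $a\in[k]$ earns zero with probability
$$\tfrac12(1-1/k)(1-f_b(a)).\tag{2}$$
Actions in $[K]\setminus[k]$ have mean reward $1/2$. So $b$ beats every other action, including $a_0$, by at least $\delta/3$. In instance $j$, therefore,
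$$\mathrm{Reg}_C\ge\frac\delta3\,\mathbb E_j\,\#\{t:a_t\ne b_t\}.\tag{3}$$

### B.2 Information in one round

Let $O_b(\cdot\mid a)$ be the law of the feedback to action $a$ when the target is $b$.

**Lemma 1.** The support of $O_b(\cdot\mid a)$ does not depend on $b$, and
$$\mathrm{KL}\big(O_b(\cdot\mid a)\,\|\,O_1(\cdot\mid a)\big)\le5\delta^2\,\mathbf 1[a=b\ne1]+\kappa\,\mathbf 1[a=a_0,\ b\ne1]$$
for a number $\kappa$ with $\sigma m\kappa\le L/50$.

*Proof.* The feedback to an action in $[K]\setminus[k]$ does not depend on $b$. For $a\in[k]$, a volunteered correction is uniform on $[k]\setminus\{a\}$, because $y$ and $z$ are independent. So only the probability (2) can depend on $b$. It lies in $(0,1)$ and differs from its value at target 1 only when $a=b\ne1$. In that case the difference is at most $\delta$, and the value $\phi$ at target 1 lies in $[5/18,1/2]$. The divergence is at most $\delta^2/(\phi(1-\phi))\le5\delta^2$.

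The law $O_b(\cdot\mid a_0)$ mixes the uniform law on $[k]$, with weight $1-h$, and another law on $[k]$. Two such mixtures are within $2h$ in $\ell_1$. Their log ratio is at most $\ln(1+hk/(1-h))$ in absolute value. Their symmetrized divergence is therefore at most
$$\kappa=2h\ln\Big(1+\frac{hk}{1-h}\Big).$$
If $m=0$ or $m\ge M$, then $m\kappa=0$. Otherwise
$$\frac{hk}{1-h}\le\frac{3k}{2C}\le\frac32\Big(\frac RM\Big)^2\le\frac32\Big(\frac Mm\Big)^2.$$
Hence $m\kappa\le(4m/C)\ln(eM/m)\le4B/C$, and $\sigma m\kappa\le L/50$. ∎

### B.3 An instance with independent targets

A transcript $\omega=(a_t,o_t)_{t\le T}$ records actions and feedback, but not contexts. All actions in $[K]\setminus[k]$ are recorded as one symbol, so there are at most $(k+2)^{2T}$ transcripts.

Let $n=\lceil\sigma T/2\rceil$, which is at most $\sigma T$ for large $T_0$. Given $\omega$ and a target sequence $\mathbf b$, let $\tau$ be the round in which $a_t\ne b_t$ occurs for the $n$-th time, with $\tau=\infty$ if there is none. Define
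$$\Lambda_t=\prod_{s\le t}\frac{O_{b_s}(o_s\mid a_s)}{O_1(o_s\mid a_s)},\qquad E=\{\tau\le T,\ \Lambda_\tau\le N^{1/4}\}.$$

Let $\mathbb P_\star$ be the instance with the same context distribution whose targets are i.i.d. from $\lambda$, *independently of the contexts*. It is a valid environment with the same kind of users, so the learner's budget applies to it.

**Lemma 2.** For large enough $T_0$, $\mathbb P_\star(E)\ge0.8$.

*Proof.* Under $\mathbb P_\star$, the target $b_t$ is independent of the past and of $a_t$. Conditionally on these,
$$\mathbb P_\star(a_t\ne b_t)\ge\sigma,\qquad \mathbb P_\star(a_t=b_t\ne1)\le\frac{2\sigma}{k-1}\,\mathbb P_\star(a_t\ne b_t).$$
By the first inequality, the number of mismatches dominates a $\mathrm{Bin}(T,\sigma)$ variable. Chernoff's bound gives $\mathbb P_\star(\tau>T)\le e^{-\sigma T/8}$.

By the second inequality, the expected number of rounds $t\le\tau\wedge T$ with $a_t=b_t\ne1$ is at most $2\sigma n/(k-1)$. The expected number with $a_t=a_0$ and $b_t\ne1$ is at most $\sigma m$. The chain rule, Lemma 1 and (1) give
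$$\mathbb E_\star\ln\Lambda_{\tau\wedge T}\le\frac{10\sigma^2\delta^2T}{k-1}+\frac L{50}\le\frac L{40}.$$
The negative part of $\ln\Lambda_{\tau\wedge T}$ has mean at most $\mathbb E_\star\Lambda_{\tau\wedge T}^{-1}=1$. Markov's inequality for the positive part now gives
$$\mathbb P_\star(\ln\Lambda_{\tau\wedge T}>L/4)\le0.1+4/L.$$
Both $4/L$ and $e^{-\sigma T/8}$ tend to zero uniformly as $T_0$ grows. ∎

### B.4 Proof of Theorem 1

Let $F(\omega,\mathbf b)=\Lambda_\tau\mathbf 1_E\in[0,N^{1/4}]$, and let $\bar F(\omega)$ be its mean over $\mathbf b\sim\lambda^{\otimes T}$. Write $\mathbf b^j=(x_{t,j})_{t\le T}$. Let $\mathbb P_0$ be the instance with the same context distribution and target always 1.

Condition on the contexts and the learner's random seed. Then $\Lambda_t$ is the likelihood ratio of the first $t$ rounds under targets $\mathbf b$ against the constant target 1. Changing measure at the stopping time $\tau$ gives
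$$\mathbb P_j(E)=\mathbb E_0F(\omega,\mathbf b^j),\qquad \mathbb P_\star(E)=\mathbb E_0\bar F(\omega).$$

The transcript depends on $\mathbf b^1,\dots,\mathbf b^N$, so we compare these quantities uniformly over transcripts. For each fixed $\omega$, the variables $F(\omega,\mathbf b^j)$ are i.i.d. with mean $\bar F(\omega)$. Hoeffding's lemma and the maximal inequality for sub-Gaussian variables yield
$$\mathbb E\max_\omega\Big[\bar F(\omega)-\frac1N\sum_jF(\omega,\mathbf b^j)\Big]\le N^{1/4}\sqrt{\frac{T\ln(k+2)}N}\le\frac{\sqrt{\ln(T+2)}}{T^{1/4}},$$
where we used $N\ge T^3$. For large $T_0$ this is at most $0.3$.

By Lemma 2, some $j$ therefore has $\mathbb P_j(\tau\le T)\ge\mathbb P_j(E)\ge1/2$. For this instance, (3) and (1) give
$$\mathrm{Reg}_C\ge\frac{\delta n}6\ge\frac{\sigma\delta T}{12}=\frac R{43200}.\qquad∎$$

## C Proofs from Section 3

Let $\mathbb E_t$ denote expectation given the past and the current context and user. Since $Q_{T+1}(\pi)\le1$ and $\ln u\le u-1$, every $\pi$ satisfies
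$$\sum_t\ln U_t(\pi)\le L+\sum_t\langle Q_t,U_t-1\rangle.\tag{4}$$
We repeatedly use the concavity inequality
$$\ln(1+sz)\ge s\ln(1+z)\qquad(0\le s\le1,\ z>-1).\tag{5}$$

**Lemma 3.** If $C\eta\le\rho\ln(1+2\beta/\eta)$, then for all $u>0$,
$$u\ln(1+\eta/u)+\frac\rho C\ln(1+\beta/u)\ge\eta.$$

*Proof.* Put $s=\eta/(2u+\eta)$. The inequality $\ln(1+z)\ge2z/(2+z)$, valid for $z\ge0$, shows that the first term is at least $\eta(1-s)$. Since $\beta/u\ge s\cdot2\beta/\eta$, inequality (5) shows that the second is at least $s(\rho/C)\ln(1+2\beta/\eta)\ge s\eta$. ∎

**Proof of Theorem 2.** The definition of $p_t$ gives $\mathbb E_t\langle Q_t,U_t-1\rangle\le\eta\,\mathbb E_tg_t+\rho\beta$.

Fix $\pi$, and let $u_a=p_t(a)/\pi(a)>0$ on its support. Apply (5) with $s=g_t$. Then use $p_t(a)r_t(a)\ge u_av_t(\pi,a)$, $\mu_t(a)\ge v_t(\pi,a)/C$ and Lemma 3:
$$\begin{aligned}\mathbb E_t\ln U_t(\pi)&\ge\sum_{a:\pi(a)>0}\Big[(1-\rho)p_t(a)r_t(a)\ln\Big(1+\frac\eta{u_a}\Big)+\rho\mu_t(a)\ln\Big(1+\frac\beta{u_a}\Big)\Big]\\&\ge(1-\rho)\,\eta\,v_t(\pi).\end{aligned}\tag{6}$$
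Take expectations in (4), divide by $\eta$, and use $v_t(\pi)\le1$. This proves the general bound. The first parameter choice satisfies its condition because $\ln3\ge1$, and gives $3M$. It also settles all budgets $m\ge M$.

Now let $m<M$. If $B=CL$, then $R_{\rm gen}=T$ and $\rho=0$ suffices. Otherwise $B=m\ln(eM/m)$, and we choose
$$\rho=m/T,\qquad\eta=B/(CT),\qquad\beta=2L/m.$$
Then $2\beta/\eta=4M^2/(mB)\ge4M/m$, so $\rho\ln(1+2\beta/\eta)\ge B/T=C\eta$. The regret is at most $3M^2/B+m\le4R_{\rm gen}$. ∎

**Proof of Theorem 3.** Let $\rho=m/T$, $I=\lceil\log_2T\rceil$, and $\eta_i=\rho2^{-i}$ for $i\in[I]$. Start from weights $w_1(\pi,i)=1/(NI)$. Play as in Algorithm 1, with $p_t(a)\propto\sum_{\pi,i}\eta_iw_t(\pi,i)\pi(a)$. Put $(z_t,s_t)=(\bar a_t,1)$ after playing $a_0$, and $(z_t,s_t)=(a_t,g_t)$ otherwise. Update
$$w_{t+1}(\pi,i)=w_t(\pi,i)\Big[1+\eta_is_t\Big(\frac{\pi(z_t)}{p_t(z_t)}-1\Big)\Big].$$
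By the choice of $p_t$, the total weight never increases. Hence the logarithms of the multipliers of any pair $(\pi,i)$ sum to at most $\ln(NI)$. By (5) and $\eta_i\le1/2$, each logarithm is at least
$$s_t\ln\big(1+\eta_i\pi(z_t)/p_t(z_t)\big)-s_t(\eta_i+\eta_i^2).$$

Given $C$, choose $i$ with $C\le2^i\le2C$. Then $C\eta_i\le\rho$. The conditional mean of the first term is the sum in (6) with $\eta=\beta=\eta_i$, so it is at least $(1-\rho)\eta_iv_t(\pi)$. Also $\mathbb E_ts_t=\mathbb E_tg_t+\rho\le1$. Summing over rounds gives
$$\mathrm{Reg}_C\le\frac{\ln(NI)}{\eta_i}+(2\rho+\eta_i)T\le\frac{2CT\ln(NI)}m+3m.\qquad∎$$

**Proof of Corollary 1.** Play $a_0$ for $n$ rounds, and let $w=\sqrt{\ln(2NT)/(2n)}$. Keep the policies whose empirical surrogate loss is within $\epsilon+2w$ of the smallest. By Hoeffding's inequality, all estimates are accurate to within $w$ with probability at least $1-1/T$. On this event $\pi^*$ is kept, and every kept policy exceeds the constraint by at most $4w$.

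Run Algorithm 1 on the kept policies with the first parameter choice of Theorem 2. Fewer policies and fewer rounds only decrease its bound. It thus adds at most $3M$ regret and $M$ expected plays of $a_0$. The failure event adds at most one to each expectation. ∎

## D Proofs from Section 4

**Lemma 4.** Under Assumption 1, Algorithm 2 satisfies
$$\mathrm{Reg}_C\le\frac{2L}\eta+T\Big(\rho+\gamma+\frac{\rho\beta}\eta+2\eta+2C\theta+\zeta\Big),\qquad \zeta=\Big[\frac\eta\theta-\frac\rho{C\eta}\ln\Big(1+\frac\beta\theta\Big)\Big]_+.$$

*Proof.* By (4) and concavity of the logarithm,
$$\sum_t\big(\ln U'_t(\pi)+\ln U''_t(\pi)\big)\le2L+\sum_t\langle Q_t,U'_t+U''_t-2\rangle.\tag{7}$$
Fix a round. We have $q(a)\ge p(a)/2$ and $\mathbb E_tg\ge\langle p,r\rangle-\rho-\gamma$. Markov's inequality gives, for every action $a$,
$$Q\{\pi:a\in S_\pi\}\le\theta.\tag{8}$$
If $S$ is empty, then $U''=1$ and the terms involving $S$ below vanish. Otherwise $q(S)\ge\max\{\gamma,P(S)/2\}$ and $q(\cdot\mid S)=P(\cdot\mid S)$. Let $\bar r$ be the mean of $r(a)$ under this conditional law. By Assumption 1, a pair drawn from $S$ is accepted with probability $\bar r$, and otherwise yields a correction with law $\mu$.

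*The total weight.* Steps 3 and 4 give
$$\mathbb E_t\langle Q,U'-1\rangle\le\rho\beta+\eta\sum_{(\pi,a)\notin S}P(\pi,a)r(a).$$
The exponents in $U''$ lie in $[0,1]$, where $e^z-1\le z+z^2\le2z$. We use $\sum_\pi Q(\pi)\pi(S_\pi)=P(S)$ for step 5 and (8) for step 6, and obtain
$$\mathbb E_t\langle Q,U''-1\rangle\le\eta\,\bar rP(S)+\eta^2\frac{P(S)}{q(S)}+2C\eta\theta.$$
Adding the two bounds,
$$\mathbb E_t\langle Q,U'+U''-2\rangle\le\eta\langle p,r\rangle+\rho\beta+2\eta^2+2C\eta\theta.\tag{9}$$

*The comparator's rare actions.* For any $\pi$,
$$\mathbb E_t\ln U''(\pi)=\eta\big[\bar r\,\pi(S_\pi)+(1-\bar r)\,C\mu(S_\pi)\big]\ge\eta\sum_{a\in S_\pi}v(\pi,a).\tag{10}$$

*The comparator's other actions.* Take $a\notin S_\pi$ with $\pi(a)>0$. Put $u=p(a)/\pi(a)\ge\theta$ and $u'=q(a)/\pi(a)\ge u/2$. The contribution of $a$ to $\mathbb E_t\ln U'(\pi)$ is
$$\begin{aligned}&\pi(a)r(a)\,u'\ln(1+\eta/u')+\rho\mu(a)\ln(1+\beta/u)\\&\qquad\ge v(\pi,a)\Big[\eta-\frac{\eta^2}u+\frac{\rho\theta}{Cu}\ln\Big(1+\frac\beta\theta\Big)\Big]\ge\eta(1-\zeta)\,v(\pi,a).\end{aligned}$$
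Here we used $\ln(1+z)\ge z-z^2/2$, and (5) with $s=\theta/u$. All remaining contributions are nonnegative. Together with (10), this gives
$$\mathbb E_t\big[\ln U'(\pi)+\ln U''(\pi)\big]\ge\eta\big(v(\pi)-\zeta\big).$$
Substitute this bound and (9) into the expectation of (7), and divide by $\eta$. ∎

**Proof of Theorem 4.** Write $R=R_{\rm resp}$, so that $R^3=M^4/B$. We may assume $m\le M$. We may also assume $R\le T/4$, since the regret never exceeds $T$. Choose
$$\eta=\frac LR,\qquad\theta=\frac{2R}{CT},\qquad\rho=\frac mT,\qquad\beta=\frac{2L}m,$$
with $\beta=0$ if $m=0$. Because $m\le M\le R$, each of $\rho$, $\eta$ and $\gamma=M^2/(TR)$ is at most $R/T\le1/4$. The terms of Lemma 4 other than $T\zeta$ therefore sum to at most $(2+1+1+2+2+4)R=12R$.

It remains to bound
$$\zeta=\frac R{M^2}\Big[\frac B2-m\ln\Big(1+\frac\beta\theta\Big)\Big]_+.$$
If $B=CL$, then $T\zeta\le R/2$. Otherwise $B=m\ln(eM/m)\ge m>0$, and
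$$\frac\beta\theta=\frac{M^{2/3}B^{1/3}}m\ge z:=\Big(\frac Mm\Big)^{2/3}.$$
The AM–GM inequality gives $1+z\ge4(z/3)^{3/4}\ge\sqrt{eM/m}$. Hence $m\ln(1+\beta/\theta)\ge B/2$ and $\zeta=0$. In both cases $\mathrm{Reg}_C\le13R$. ∎
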